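# Filtering Algorithms for Chains of Multiset Ordering Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Frisch, Hnich, Kiziltan, Miguel and Walsh showed how to enforce generalised arc-consistency (GAC) on a multiset ordering constraint between two vectors. They left open the propagation of a chain of such constraints, and incremental propagation in sublinear time. We give algorithms for both tasks.

On a chain of any number of disjoint vectors, we enforce GAC in deterministic time $e^{1+o(1)}$, where $e$ is the sum of the domain sizes. The links may be strict or non-strict. Each vector may also carry a global cardinality constraint with fixed bounds, and GAC is then enforced on the whole conjunction. For $m$ vectors of length $n$ with interval domains and no cardinality constraints, we enforce bound consistency on the chain in time $O(mn\log n)$. For two disjoint vectors without cardinality constraints, we maintain GAC in time $O(\log n)$ per changed bound, or amortised time $O(\log\log n)$ when the values index an array.

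## 1 Introduction

Many constraint models contain a matrix of variables whose rows are interchangeable. Some of this symmetry can be removed by requiring the multisets of values in the rows to increase down the matrix. How much search this saves depends on how well the requirement is propagated.

Frisch et al. [6] studied the constraint $\vec X\le_m\vec Y$ on two disjoint vectors of length $n$. Their main result is that the algorithm `MsetLeq` enforces GAC in time $O(n+d)$, where $d$ is the number of distinct values and a bound update has unit cost. A variant takes time $O(n\log n)$. They also proved that GAC on every pair of rows is weaker than GAC on the whole chain. They closed by asking for an efficient algorithm for chains, and for an incremental cost below linear. We know of no later work that answers either question.

In this paper, we extend their result from two vectors to any number of disjoint vectors. We enforce GAC on the chain, together with an optional global cardinality constraint with fixed bounds on each vector, in time almost linear in the total size of the domains (Theorems 9 and 10). With two vectors, only the bounds of the domains matter. This fails for three: values must be removed from the interior of domains, and the satisfiability test already contains bipartite perfect matching. We show that seven minimum-cost flow computations per vector are enough.

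We obtain faster algorithms in two cases without cardinality constraints. For interval domains, bound consistency on the chain costs $O(mn\log n)$, the cost of running the $O(n\log n)$ algorithm of [6] once on each adjacent pair (Theorem 12). For two vectors, we replace the linear cost of each call to `MsetLeq` by at most logarithmic cost per changed bound (Theorem 14).

The closest other work concerns lexicographic ordering. Carlsson and Beldiceanu [3] propagate a lexicographic chain by computing a lower and an upper bound for each vector in two passes, and we adopt this scheme. Katsirelos, Narodytska and Walsh [11] combine a lexicographic ordering with a constraint on each vector. Our graph searches follow Régin's treatment of cardinality constraints without and with costs [12, 13]. Our contribution is to show that, for multiset ordering, the two bounds and all the supports between them can be read from a constant number of assignments.

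Sections 2 and 3 give the background and define the constraint. Section 4 presents the main algorithm, and Section 5 treats large interval domains. Section 6 covers acyclic systems of orderings and incremental propagation. Section 7 discusses other approaches, Section 8 proves hardness results, and Section 9 concludes.

## 2 Formal Background

### 2.1 Notation

A variable $X$ has a finite non-empty integer domain $D(X)$ with bounds $\min(X)$ and $\max(X)$. Domains are given as sorted lists, except in Sections 5 and 6.2, where only their bounds are read. We count time on a word RAM in which a value fits in a word.

Let $a,b:\mathbb Z\to\mathbb Z$ have finite support. If $a\ne b$, their *leading difference* is the largest $v$ with $a(v)\ne b(v)$, and we write $a\prec b$ if $a(v)<b(v)$ there. This is a total order, and it is preserved by adding the same function to both sides. We write $\mathbf 1_v$ for the indicator of $v$. Note that $\mathbf 1_u\prec\mathbf 1_v$ iff $u<v$.

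The *occurrence vector* $o_x$ of an integer vector $x$ is given by $o_x(v)=|\{i:x_i=v\}|$. The multiset ordering satisfies $x\le_m y$ iff $o_x\preceq o_y$, and $x<_m y$ iff $o_x\prec o_y$ [6, Section 4.2]. The reader may take this as its definition. The words *least* and *greatest*, applied to assignments, refer to this ordering.

### 2.2 Local Consistency

A *support* for $v\in D(X)$ is a solution of the constraint, within the domains, in which $X=v$. A constraint is GAC if every value has a support. When the domains are intervals, it is *bound consistent* (BC) if the bounds of every domain have supports. To enforce either property is to remove exactly the values that must be removed for it to hold, or to fail if there is no solution.

### 2.3 Flows and Priority Queues

Besides textbook algorithms, we use two published results.

**Fact 1** (van den Brand et al. [2, Theorem 1.1]). In a network with $N$ arcs whose demands, capacities and costs are integers polynomially bounded in $N$, an integral minimum-cost flow can be computed deterministically in time $N^{1+o(1)}$.

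**Fact 2** (Thorup [14]). There is a deterministic linear-space priority queue for $n$ word-sized integer keys with constant-time find-min, and with insertion and deletion in time $O(\log\log n)$.

## 3 The Multiset Chain Constraint and Its Applications

Let $\vec X^1,\dots,\vec X^m$ be vectors of $n$ variables each, with all $mn$ variables distinct. Let $e_j$ be the sum of the domain sizes in $\vec X^j$, and let $e=\sum_j e_j$.

Each vector has its own integer constants $0\le lo(v)\le up(v)\le\infty$ for the values $v$ in its domains. An assignment $x$ to the vector, within its domains, is *admissible* if $lo(v)\le o_x(v)\le up(v)$ for all these values. This is a global cardinality constraint ($gcc$) with fixed bounds. Taking $lo=0$ and $up=\infty$ imposes nothing, and taking $lo=0$ and $up=1$ gives *all-different*.

**Definition 1.** Let each $\lhd_j$ be $\le_m$ or $<_m$. The *multiset chain constraint* holds iff every vector takes an admissible assignment and
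$$\vec X^1\lhd_1\vec X^2\lhd_2\cdots\lhd_{m-1}\vec X^m .$$

We also write $\lhd_j$ for the corresponding relation $\preceq$ or $\prec$ on occurrence vectors.

This conjunction occurs in two of the three benchmarks of [6]. In the progressive party model, the rows of interchangeable guests are all-different and form a non-strict chain. In the sport scheduling model with an odd number of teams, the columns are all-different and form a strict chain.

## 4 A Filtering Algorithm for the Multiset Chain Constraint

We illustrate the method in Section 4.1, prove the results on which it rests in Section 4.2, and assemble the algorithm in Section 4.3.

### 4.1 A Worked Example

Consider the following chain, without cardinality constraints:
$$\langle5,3,1\rangle<_m\langle A,B,C\rangle\le_m\langle5,4,0\rangle,$$
$$D(A)=\{1,5\},\qquad D(B)=\{0,1,3,5\},\qquad D(C)=\{2,3,4\}.$$
The ordering constraint on every pair of vectors is GAC. We write multisets as non-increasing strings.

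The least multiset above $531$ that the middle vector can take is $532$. The greatest that does not exceed $540$ is $540$ itself. These two bounds agree on the number of 5s and first differ on the number of 4s. We split the assignments accordingly.

Among the assignments with one 5 and no 4, only the lower bound can be violated. The greatest of them is $\langle5,3,3\rangle$. We ask how much we lose by forcing another value.

- Forcing $C=2$ gives $532$, which is acceptable.
- Forcing $B=0$ or $B=1$ gives $530$ or $531$. Both are too small.
- Forcing $B=5$ pushes $A$ to 1, and forcing $A=1$ pulls $B$ to 5. In both cases one occurrence moves along the path $3\to5\to1$. The result, $531$, is too small.

Among the assignments with one 5 and one 4, only the upper bound can be violated. The least of them is $\langle5,0,4\rangle$, and all the others are too large.

The GAC domains are therefore $\langle\{5\},\{0,3\},\{2,3,4\}\rangle$. Note that the value 1 of $B$ is removed although it lies between two supported values.

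### 4.2 Theoretical Background

Except in Theorem 5, we consider a single vector $\vec X=\langle X_1,\dots,X_n\rangle$ whose domains contain $d$ distinct values.

**Definition 2.** Let $x$ be admissible. The *exchange graph* $G_x$ has the $d$ values as nodes. It has an arc $x_i\to v$, labelled $i$, for every $i$ and every $v\in D(X_i)\setminus\{x_i\}$. A value $v$ is a *donor* if $o_x(v)>lo(v)$, and a *receiver* if $o_x(v)<up(v)$.

Every node is regarded as reachable from itself. To *apply* an arc labelled $i$ is to reassign $X_i$ to its head. Arcs with the same label have the same tail, so the arcs of a simple path or cycle can all be applied together. Applying a simple cycle leaves $o_x$ unchanged. Applying a simple path from a donor $s$ to a receiver $t$ gives an admissible assignment with occurrence vector $o_x-\mathbf 1_s+\mathbf 1_t$.

Our first result is the usual decomposition of a flow [1], in the form we need.

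**Theorem 1.** *Let $x$ and $y$ be admissible. The arcs $x_i\to y_i$ with $x_i\ne y_i$ can be partitioned into simple cycles and simple paths of $G_x$ with the following properties.*

1. *At each value $v$, exactly $\max(0,o_x(v)-o_y(v))$ paths start and exactly $\max(0,o_y(v)-o_x(v))$ paths end. In particular, if one end of a path is the leading difference of $o_x$ and $o_y$, then the other end is a smaller value.*
2. *If a path runs from $s$ to $t$, then $s$ is a donor and $t$ is a receiver of $x$. Moreover, $o_y+\mathbf 1_s-\mathbf 1_t$ is the occurrence vector of an admissible assignment.*

**Proof:** Among these arcs, the out-degree of $v$ minus its in-degree is $o_x(v)-o_y(v)$. Call this the excess of $v$. Remove simple cycles until none is left, which changes no excess. Then repeatedly remove a maximal path. It starts at a node without incoming arcs and ends at a node without outgoing arcs. Its removal therefore lowers a positive excess by one and raises a negative excess by one. This proves item 1.

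For a path from $s$ to $t$ we have $o_x(s)>o_y(s)\ge lo(s)$ and $o_x(t)<o_y(t)\le up(t)$. In $y$, reset the variables that label the path to their values in $x$. The result has occurrence vector $o_y+\mathbf 1_s-\mathbf 1_t$. Each of its entries lies between the corresponding entries of $o_x$ and $o_y$, so it is admissible. QED.

All the assignments that the algorithm needs come from one operation. A *target* is a function $c$ from the integers to the non-negative integers.

**Definition 3.** An admissible $x$ is *nearest* to $c$ if, for every admissible $y$ with $o_y\ne o_x$, the leading difference $v$ of $o_x$ and $o_y$ satisfies
$$c(v)\le o_x(v)<o_y(v)\qquad\text{or}\qquad o_y(v)<o_x(v)\le c(v).$$

Although this is a lexicographic condition, small weights suffice to enforce it. This is an instance of the exchange criterion for separable convex optimisation over polymatroids [9].

**Theorem 2.** *Let $r(v)\in\{1,\dots,d\}$ be the rank of $v$ among the values, in increasing order. An admissible $x$ that minimises*
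$$\Phi(x)=\sum_v r(v)\,|o_x(v)-c(v)|$$
*is nearest to $c$.*

**Proof:** Suppose that the condition fails for $y$, with leading difference $v$. Then $c(v)$ and $o_y(v)$ lie strictly on the same side of $o_x(v)$. Theorem 1 gives a path with ends $v$ and $u<v$. Applying it to $x$ gives an admissible assignment in which the count of $v$ is one step closer to $c(v)$. The only other count that changes is that of $u$, and it changes by one. Hence $\Phi$ decreases by at least $r(v)-r(u)>0$, a contradiction. QED.

**Definition 4.** The *slice* $S(p,c)$ is the set of admissible $x$ with $o_x(v)=c(v)$ for all $v\ge p$.

**Theorem 3.** *Suppose that $S(p,c)$ is not empty. Let $c'$ equal $c$ at the values $v\ge p$, and equal $0$ (resp. $n$) below $p$. An assignment nearest to $c'$ is a least (resp. greatest) member of $S(p,c)$.*

**Proof:** Let $x$ be nearest to $c'$ and let $y\in S(p,c)$. If $o_x=o_y$, then $x$ is in the slice. Otherwise, let $v$ be their leading difference. Definition 3 implies $o_y(v)\ne c'(v)$. So $v<p$, and again $x$ is in the slice. If $c'(v)=0$, only the first alternative of Definition 3 is possible, and $o_x\prec o_y$. If $c'(v)=n$, only the second is possible, and $o_x\succ o_y$. QED.

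Taking $c=0$ and $p$ above all the values gives a least or greatest admissible assignment. Next we find the admissible multisets immediately above and below a given multiset.

**Theorem 4.** *Let $c$ be the occurrence vector of any multiset, and let $x$ be nearest to $c$. Let $q$ be the leading difference of $o_x$ and $c$, or $-\infty$ if they are equal. Donors, receivers and paths refer to $G_x$.*

1. *Some admissible $y$ has $o_y=c$ iff $o_x=c$.*
2. *If $o_x\succ c$, put $S=S(q,o_x)$. Otherwise put $S=S(p,c+\mathbf 1_p)$, where $p$ is the smallest receiver above $q$ that is reachable from a smaller donor. If there is no such $p$, then no admissible $y$ has $o_y\succ c$. Whenever $S$ is defined, it is non-empty, and its least members are least among the admissible $y$ with $o_y\succ c$.*
3. *If $o_x\prec c$, put $S=S(q,o_x)$. Otherwise put $S=S(p,c-\mathbf 1_p)$, where $p$ is the smallest donor above $q$ from which a smaller receiver is reachable. If there is no such $p$, then no admissible $y$ has $o_y\prec c$. Whenever $S$ is defined, it is non-empty, and its greatest members are greatest among the admissible $y$ with $o_y\prec c$.*

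**Proof:** Suppose that $q$ is finite and that an admissible $y$ has $o_y(v)=c(v)$ for all $v>q$. Either $o_y(q)=o_x(q)$, or $q$ is the leading difference of $o_x$ and $o_y$. Since $o_x(q)\ne c(q)$, in both cases
$$c(q)<o_x(q)\le o_y(q)\qquad\text{or}\qquad o_y(q)\le o_x(q)<c(q).\tag{1}$$
This proves item 1.

For item 2, we first check that $S$ is non-empty whenever it is defined. If $o_x\succ c$, it contains $x$. Otherwise, apply to $x$ a simple path to $p$ from a smaller donor. As $o_x$ agrees with $c$ above $q$, the result lies in $S(p,c+\mathbf 1_p)$. In both cases, every member of $S$ has an occurrence vector greater than $c$.

Now let $y$ be admissible with $o_y\succ c$, and let $w$ be the leading difference of $o_y$ and $c$. We show that $S$ is defined, and that $y$ either belongs to $S$ or exceeds all its members.

Suppose that $o_x\succ c$. By (1), either $w>q$, or $w=q$ and $o_y(q)\ge o_x(q)$. The claim follows in both cases.

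Suppose that $o_x\preceq c$. Then $w>q$, by (1) if $q$ is finite and trivially otherwise. So $w$ is also the leading difference of $o_x$ and $o_y$, and $o_y(w)>o_x(w)$. By Theorem 1, $w$ is a receiver reachable from a smaller donor. Hence $p$ exists and $p\le w$. If $w=p$ and $o_y(p)=c(p)+1$, then $y\in S$. Otherwise $y$ exceeds every member of $S$.

For item 3, reverse all comparisons of counts and of occurrence vectors, and leave comparisons of values unchanged. The path given by Theorem 1 then starts at the donor $w$ and ends at a smaller receiver. The rest of the argument is the same. QED.

We now return to the chain and use the two passes of [3]. Let $L_1$ be the least occurrence vector of an admissible assignment to $\vec X^1$. Let $L_{j+1}$ be the least such vector for $\vec X^{j+1}$ that satisfies $L_j\lhd_jL_{j+1}$. Dually, let $U_m$ be the greatest such vector for $\vec X^m$, and let $U_j$ be the greatest for $\vec X^j$ that satisfies $U_j\lhd_jU_{j+1}$.

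**Theorem 5.** *The chain has a solution iff all the $L_j$ exist. In that case all the $U_j$ exist and $L_j\preceq U_j$. Moreover, an admissible assignment $x$ to $\vec X^j$ extends to a solution iff $L_j\preceq o_x\preceq U_j$.*

**Proof:** If all the $L_j$ exist, assignments that realise them form a solution. Given any solution $x^1,\dots,x^m$, induction from the left shows that $L_j$ exists and $L_j\preceq o_{x^j}$. Induction from the right shows that $U_j$ exists and $o_{x^j}\preceq U_j$. Finally, if $L_j\preceq o_x\preceq U_j$, then the sequence $L_1,\dots,L_{j-1},o_x,U_{j+1},\dots,U_m$ satisfies every link. The vectors are disjoint, so these occurrence vectors can be realised together. QED.

It remains to filter one vector between two bounds. Three slices are enough for this.

**Theorem 6.** *Let $L\prec U$ be occurrence vectors of admissible assignments, with leading difference $\pi$. Let $S_k$ be the slice of admissible assignments that agree with $L$ above $\pi$ and contain $\pi$ exactly $k$ times. Then $S_k$ is non-empty for $L(\pi)\le k\le U(\pi)$. Moreover, some admissible $y$ has $y_i=v$ and $L\preceq o_y\preceq U$ iff some $y$ with $y_i=v$ satisfies one of the following:*

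1. *$y\in S_{L(\pi)}$ and $o_y\succeq L$;*
2. *$y\in S_{U(\pi)}$ and $o_y\preceq U$;*
3. *$y\in S_{L(\pi)+1}$ and $L(\pi)+1<U(\pi)$.*

**Proof:** Let $a$ be admissible with $o_a=L$, and let $y\in S_k$ with $k>L(\pi)$. Decompose the arcs from $y$ to $a$ by Theorem 1. There are $k-L(\pi)$ paths from $\pi$ to smaller values, and applying any one of them to $y$ gives a member of $S_{k-1}$. Starting from an assignment that realises $U$, we see that all the stated slices are non-empty.

By the definition of $\prec$, the admissible assignments between $L$ and $U$ are those in items 1 and 2, together with all members of $S_k$ for $L(\pi)<k<U(\pi)$. If $k\ge L(\pi)+2$, there are at least two of the above paths, and at most one of them contains the label $i$. We can therefore pass from $S_k$ to $S_{k-1}$ without changing $y_i$. Repeating this step leads to $S_{L(\pi)+1}$. QED.

Within each slice, at most one of the two bounds can be violated. We thus need only the best candidate support for each value. The next theorem obtains all these candidates from one assignment, which plays the part of `ceiling` or `floor` in [6].

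**Theorem 7.** *Let $z$ be a greatest (resp. least) member of $S=S(p,c)$. In $G_z$, let $s(u)$ be the smallest (resp. largest) donor below $p$ from which $u$ is reachable. Let $t(u)$ be the largest (resp. smallest) receiver below $p$ that is reachable from $u$. Let $v\in D(X_i)$.*

1. *If $v$ and $z_i$ lie in the same strongly connected component, then some $y\in S$ has $y_i=v$ and $o_y=o_z$.*
2. *Otherwise, some $y\in S$ has $y_i=v$ iff both $s(z_i)$ and $t(v)$ exist. In that case, a greatest (resp. least) such $y$ has*
$$o_y=o_z-\mathbf 1_{s(z_i)}+\mathbf 1_{t(v)}.$$

**Proof:** In item 1, take $y=z$ if $v=z_i$. Otherwise apply a simple cycle through the arc $z_i\to v$ labelled $i$.

In item 2, $z_i$ is not reachable from $v$. Suppose that $s(z_i)$ and $t(v)$ exist. Take simple paths from $s(z_i)$ to $z_i$ and from $v$ to $t(v)$. They share no node, since a common node would make $z_i$ reachable from $v$. Joining them by the arc $z_i\to v$ labelled $i$ gives a simple path from a donor to a receiver, both below $p$. Applying it gives a member of $S$ with $X_i=v$ and the stated occurrence vector.

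Conversely, let $y\in S$ have $y_i=v$, and decompose the arcs from $z$ to $y$ by Theorem 1. The arc labelled $i$ is on no cycle, so it lies on a path from a donor $s'$ to a receiver $t'$. Both are below $p$, because $o_z$ and $o_y$ differ there. Hence $s(z_i)$ and $t(v)$ exist. Furthermore, $o_y+\mathbf 1_{s'}-\mathbf 1_{t'}$ is the occurrence vector of a member of $S$. If $z$ is greatest, this vector is at most $o_z$, and so
$$o_y\preceq o_z-\mathbf 1_{s'}+\mathbf 1_{t'}\preceq o_z-\mathbf 1_{s(z_i)}+\mathbf 1_{t(v)},$$
where the second step uses $s(z_i)\le s'$ and $t'\le t(v)$. If $z$ is least, all these inequalities are reversed. QED.

Finally, we compare a candidate with a bound in constant time. This is a compact form of the pointers and flags of [6].

**Theorem 8.** *Let $\delta:\mathbb Z\to\mathbb Z$ have finite support. Suppose that we know its three non-zero entries at the largest values, or all its non-zero entries if there are fewer. For an integer $s$ and $\varepsilon\in\{1,-1\}$, let*
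$$T=\{t:\delta+\varepsilon(\mathbf 1_t-\mathbf 1_s)\succeq0\}.$$
*Then $T$ is closed upwards if $\varepsilon=1$ and closed downwards if $\varepsilon=-1$. Its endpoint, possibly infinite, can be found in constant time. The same holds with $\succ$ in place of $\succeq$.*

**Proof:** The closure property holds because $\mathbf 1_t$ increases with $t$. Let $\delta'$ keep only the known entries of $\delta$. If $\delta'\ne\delta$, one of the three known positions differs from both $s$ and $t$. After adding $\varepsilon(\mathbf 1_t-\mathbf 1_s)$, the two functions are non-zero at this position and agree at and above it. So we may replace $\delta$ by $\delta'$.

Now $\delta'-\varepsilon\mathbf 1_s$ has at most four non-zero entries, and whether $t\in T$ depends only on how $t$ compares with their positions. It suffices to test these positions and their neighbours, or one arbitrary integer if there are none. QED.

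### 4.3 Algorithm Details and Theoretical Properties

The procedure `Nearest` returns an assignment nearest to a given target, or fails if no assignment is admissible. The other procedures are built on it.

`Next` computes $L_{j+1}$ from $c=L_j$. It calls `Nearest` on $c$ to obtain $x$. If the link is non-strict and $o_x=c$, it returns $c$. Otherwise it forms the slice of Theorem 4(2), failing if this is undefined. It then finds a least member of the slice by Theorem 3 and returns its occurrence vector. `Previous` computes $U_j$ from $U_{j+1}$ in the same way, using Theorem 4(3).

`MarkAbove`$(S)$ finds a greatest member $z$ of the slice $S$. It marks $v\in D(X_i)$ if $v$ and $z_i$ share a strongly connected component of $G_z$. It also marks $v$ if $s(z_i)$ and $t(v)$ exist and $o_z-\mathbf 1_{s(z_i)}+\mathbf 1_{t(v)}\succeq L$. `MarkBelow`$(S)$ does the same with a least member and the test $\preceq U$.

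```
Algorithm MsetChain
A1  L[1] := least admissible occurrence vector of X^1
A2  for j := 1 to m-1 do      L[j+1] := Next(L[j])
A3  U[m] := greatest admissible occurrence vector of X^m
A4  for j := m-1 downto 1 do  U[j] := Previous(U[j+1])
B1  for j := 1 to m do, on X^j with L = L[j] and U = U[j]:
B2      if L = U then
B3          MarkAbove(S(p,L)), p the smallest value in the domains
B4      else, with π the leading difference of L and U:
B5          MarkAbove(S_{L(π)});  MarkBelow(S_{U(π)})
B6          if L(π)+1 < U(π) then MarkAbove(S_{L(π)+1})
C1  remove every unmarked value
```

**Theorem 9.** *On disjoint vectors, `MsetChain` fails if the multiset chain constraint has no solution. Otherwise it removes exactly the values without support, and the constraint is then GAC.*

**Proof:** By Theorems 3–5, lines A1–A4 fail iff there is no solution, and otherwise compute every $L_j$ and $U_j$. By Theorem 5, we must mark exactly the values that occur in admissible assignments between $L$ and $U$.

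If $L=U$, these assignments form the slice in line B3. If $L\prec U$, lines B5 and B6 cover the three cases of Theorem 6. In line B6, every member of the slice passes the test against $L$.

Each slice that is used contains a member that passes its test, so the extreme member $z$ passes it too. By Theorem 7, a call therefore marks $v\in D(X_i)$ iff some member of the slice with $X_i=v$ passes the test. The marked values are thus exactly the supported ones. A support consists of supported values, so line C1 destroys no support. QED.

**Theorem 10.** *`MsetChain` solves at most seven minimum-cost flow problems for each vector $\vec X^j$, on networks with $O(e_j)$ arcs, and does $O(e\log n)$ other work. It runs in deterministic time $e^{1+o(1)}$. Using only augmenting paths, it runs in time $O(ne)$.*

**Proof:** For each vector, `Nearest` is called at most twice in each pass and at most three times for marking.

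We implement `Nearest` by minimising $\Phi$. If some $lo(v)>n$, we fail. Put $\bar u(v)=\min(up(v),n)$, and let $\bar c(v)$ be the integer in $[lo(v),\bar u(v)]$ closest to $c(v)$. The network has arcs of capacity one and cost zero from the source to each variable, and from each variable to each value in its domain. With $K=2nd+1$, each value $v$ has three arcs to the sink:

| arc | capacity | cost per unit |
|---|---|---|
| first | $lo(v)$ | $-K$ |
| second | $\bar c(v)-lo(v)$ | $-r(v)$ |
| third | $\bar u(v)-\bar c(v)$ | $r(v)$ |

An integral flow of value $n$ describes an assignment that respects the upper bounds. The second and third arcs contribute a total cost in $[-nd,nd]$. So if any flow of value $n$ saturates all the first arcs, then an optimal one does. Thus an admissible assignment exists iff an optimal flow of value $n$ exists and saturates them.

An optimal flow fills the three arcs of a value in order. If $k\in[lo(v),\bar u(v)]$ units pass through $v$ in this way, their cost is $r(v)|k-\bar c(v)|$ plus a constant. On this range, $|k-\bar c(v)|$ and $|k-c(v)|$ differ by a constant. An optimal flow therefore minimises $\Phi$, and Theorem 2 applies.

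The network has $O(e_j)$ arcs, and its numbers are polynomial in $e_j$. By Fact 1, a call takes time $e_j^{1+o(1)}$. Alternatively, since the network is acyclic, we can start from the zero flow and augment $n$ times along a cheapest residual path [1]. On a simple path from source to sink, only the last arc has non-zero cost. One graph search therefore finds a cheapest path, and a call takes time $O(ne_j)$.

Ranking the values takes time $O(e_j\log n)$ by merging the domains, and sorting an assignment takes time $O(n\log n)$. An exchange graph and its components take time $O(e_j)$. To label each node with the smallest eligible donor that reaches it, we search from these donors in increasing order and never re-enter a labelled node. This takes time $O(e_j)$ in total. The other labels are found by reversing the order or the arcs. Such labels give $p$ in Theorem 4, and $s$ and $t$ in Theorem 7. Finally, each marking test takes constant time by Theorem 8, with $\delta=o_z-L$ and $\varepsilon=1$, or with $\delta=U-o_z$ and $\varepsilon=-1$. QED.

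## 5 Multiset Chains with Large Domains

When the domains are long intervals, we want a running time that does not depend on $e$. Throughout this section, all domains are intervals and there are no cardinality constraints. Thus every assignment is admissible, every value is a receiver, and the donors are the values in use.

### 5.1 Nearest Assignments without Flows

Every target used by `MsetChain` has $O(n)$ non-zero entries at or above some value $p$, and is constantly $0$ or constantly $n$ below $p$. We call such a target *short*.

We adapt Glover's rule for convex bipartite matching [8] and sweep the values downwards. At $v$, let $F$ be the set of unassigned variables whose domains contain $v$. Let $f$ be the number of these whose minimum is $v$, and let $k$ be the integer in $[f,|F|]$ closest to $c(v)$. We assign $v$ to $k$ members of $F$ with the largest minima. These include the $f$ variables whose minimum is $v$, so every variable is eventually assigned.

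**Theorem 11.** *For interval domains without cardinality constraints, the sweep returns an assignment nearest to $c$. If $c$ is short, it can be run in time $O(n\log n)$.*

**Proof:** Let $x$ be the result, let $y$ be an assignment with $o_y\ne o_x$, and let $v$ be the leading difference. We permute the entries of $y$, within the domains, so that each $w>v$ is taken by the same variables in $x$ and $y$.

Suppose that this holds for all values above $w$ but not for $w$. As $o_x(w)=o_y(w)$, there are $i$ and $h$ with $x_i=w>y_i$ and $y_h=w>x_h$. Both variables were in $F$ at $w$, and the sweep chose $X_i$. Therefore
$$\min(X_h)\le\min(X_i)\le y_i<w\le\max(X_h).$$
We may thus swap $y_i$ and $y_h$, which reduces the disagreement at $w$. Repeating this gives the required permutation.

After the permutation, the variables that take $v$ in $y$ belong to the set $F$ at $v$, and they include its $f$ members whose minimum is $v$. So $o_y(v)\in[f,|F|]$. As $o_x(v)$ is the point of this interval closest to $c(v)$, the condition of Definition 3 holds.

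For a short target, the sweep assigns variables only at the bounds of domains, at the listed entries of $c$, and at $p-1$. Indeed, where $c(v)=0$ it assigns only variables whose minimum is $v$. If $c$ is constantly $n$ below $p$, it empties $F$ at every value below $p$, and $F$ is refilled only at the maximum of a domain. We sort these $O(n)$ values and keep $F$ in a heap ordered by minimum. QED.

### 5.2 An Alternative Filtering Algorithm

**Theorem 12.** *On a chain of $m$ disjoint vectors of length $n$, with interval domains and no cardinality constraints, BC can be enforced in time $O(mn\log n)$.*

**Proof:** We follow `MsetChain`, using Theorem 11 for `Nearest`, but compute only the smallest and largest marked value of each variable. Shrinking each interval to these values keeps every support, and so enforces BC. We show that each step takes time $O(n\log n)$ per vector.

*The exchange graph.* Let $W$ be the set of at most $n$ values used by the current assignment $x$. Values outside $W$ have no outgoing arcs. Build a balanced binary tree whose leaves are the elements of $W$ in order, with arcs from parents to children. For each $i$, add arcs from the leaf $x_i$ to $O(\log n)$ tree nodes whose leaves together form $D(X_i)\cap W$. This graph has $O(n\log n)$ arcs and has the same reachability on $W$ as $G_x$. It therefore gives the components and the donor labels on $W$.

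The values reachable from $u\in W$ form the union of the domains $D(X_h)$ for which $x_h$ is reachable from $u$. To compute $t$ on $W$, tag each leaf $w$ with the largest (resp. smallest) value below $p$, if any, in the domains of the variables assigned $w$. Then propagate these tags backwards, best first, as in Theorem 10.

*The two passes.* For Theorem 4(3), the same computation with no upper limit on the values gives the smallest value reachable from each donor. This identifies $p$.

For Theorem 4(2), let $\sigma_i$ be the smallest donor from which $x_i$ is reachable. By considering the last arc of a path, we see that a value $w$ is reachable from a smaller donor iff $w\in D(X_i)$ and $w>\sigma_i$ for some $i$. So $p$ is the minimum, over $i$, of the first value of $D(X_i)$ above $\max(q,\sigma_i)$.

*Marking.* Consider `MarkAbove` on a slice $S(p,c)$ with greatest member $z$, and fix $i$. Let
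$$T=\{t:o_z-\mathbf 1_{s(z_i)}+\mathbf 1_t\succeq L\},$$
or $T=\emptyset$ if $s(z_i)$ does not exist. By Theorem 8, $T$ is closed upwards and is found in constant time. The marked values of $X_i$ are the elements of $D(X_i)$ that lie in at least one of these sets:

1. the component of $z_i$, which is a subset of $W$;
2. $\{v\in W:t(v)\text{ exists and }t(v)\in T\}$;
3. $\{v\in T:v<p\}$.

Indeed, for $v\notin W$ the label $t(v)$ equals $v$ if $v<p$, and does not exist otherwise. A member $v$ of $W$ in the third set has $t(v)\ge v$, so it also lies in the second.

We find the extreme elements of the first set in $D(X_i)$ by binary search in the sorted component. For the second set, we store the largest label $t$ below each node of the tree and search the range $D(X_i)$ in time $O(\log n)$. The third set is an interval.

For `MarkBelow`, $T$ is closed downwards and $t(v)\le v$ for $v<p$. We store smallest labels and argue in the same way. QED.

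## 6 Extensions

We now consider orderings that do not form a chain, and then repeated calls on a single pair of vectors.

### 6.1 Acyclic Systems

**Theorem 13.** *Suppose that $a$ strict or non-strict multiset ordering constraints are posted along the arcs of an acyclic digraph on disjoint vectors. Theorems 9, 10 and 12 extend to their conjunction, under the same assumptions on domains and cardinality constraints, with $O(an)$ additional time.*

**Proof:** In topological order, let $L_j$ be the least admissible occurrence vector of $\vec X^j$ that satisfies each incoming constraint against the bound $L_h$ of its tail. If there are incoming arcs, this takes one call to `Next` on the greatest of these $L_h$. The call is strict iff a tail attaining that bound has a strict arc. Define $U_j$ dually. The extra comparisons cost $O(n)$ per arc.

As in Theorem 5, a solution exists iff all the $L_j$ exist, and every solution lies between the bounds. Let $x$ be admissible for $\vec X^j$ with $L_j\preceq o_x\preceq U_j$. Give each proper descendant of $j$ its upper bound, and each remaining vector other than $\vec X^j$ its lower bound.

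Consider an arc from $h$ to $g$. If $g$ is a proper descendant of $j$, then $g$ takes $U_g$ and $h$ takes at most $U_h$. Otherwise $h$ is neither $j$ nor a descendant of $j$, so $h$ takes $L_h$ and $g$ takes at least $L_g$. The constraint holds in both cases. The marking phase is therefore unchanged. QED.

### 6.2 Incremental Propagation for Two Vectors

Each call to `MsetLeq` scans the occurrence vectors and all the variables. Both scans can be avoided. We keep the variables ordered by how much they can affect the constraint, an idea used for long linear constraints by Harvey and Schimpf [10].

**Theorem 14.** *Consider $\vec X\le_m\vec Y$ or $\vec X<_m\vec Y$ on disjoint vectors of length $n$, with arbitrary domains and no cardinality constraints. Suppose that the solver reports each change of a bound, and that updating a bound has unit cost. After initialisation in time $O(n\log n)$ and space $O(n)$, a call that follows $k$ bound changes and prunes $r$ variables enforces GAC in time $O((1+k+r)\log n)$.*

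*If the values lie in $\{1,\dots,d\}$, the amortised time is $O((1+k+r)\log\log n)$, with $O(d)$ additional space and initialisation time.*

**Proof:** We treat $\le_m$. For $<_m$, every test that follows is made strict. Put
$$\delta=\sum_i\mathbf 1_{\max(Y_i)}-\sum_i\mathbf 1_{\min(X_i)}.$$
Raising an entry of a vector raises its multiset. Hence, as in [6, Section 4.2], there is a solution iff $\delta\succeq0$, and
$$\begin{aligned}v\in D(X_i)\text{ has a support}&\iff\mathbf 1_v-\mathbf 1_{\min(X_i)}\preceq\delta,\\ v\in D(Y_i)\text{ has a support}&\iff\mathbf 1_{\max(Y_i)}-\mathbf 1_v\preceq\delta.\end{aligned}\tag{2}$$
Define the *span* of a variable $Z$ of either vector as $\mathbf 1_{\max(Z)}-\mathbf 1_{\min(Z)}$. By (2), all values of $Z$ have supports iff its span is $\preceq\delta$.

Among unassigned variables, a larger maximum gives a larger span. For equal maxima, a smaller minimum gives a larger span. Spans are therefore ordered as the pairs $(\max(Z),-\min(Z))$ are ordered lexicographically, independently of $\delta$.

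We keep the unassigned variables in one priority queue, keyed by these pairs. We keep the values $v$ with $\delta(v)\ne0$ in a second queue. Each queue has at most $2n$ elements. A bound change affects one variable and at most two entries of $\delta$, so it costs $O(1)$ queue operations.

After processing the $k$ changes, we read the three leading non-zero entries of $\delta$ with $O(1)$ queue operations. We fail unless $\delta\succeq0$. We then test the variable with the largest span, using Theorem 8. If it passes, or if the queue is empty, then all variables pass and we stop. Otherwise Theorem 8 gives the threshold in (2). We prune the variable, update or delete its key, and repeat.

Pruning changes no $\min(X_i)$ and no $\max(Y_i)$, since these values have supports. So $\delta$ stays fixed during the call, and each variable is pruned at most once. The call thus uses $O(1+k+r)$ queue operations.

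Balanced search trees give the first bound. For the second, we store $\delta$ and pointers to the queue elements in arrays, encode each pair as one integer, and use Fact 2. QED.

On backtracking, each update can be undone at the same cost.

## 7 Alternative Approaches

### 7.1 Decomposition

Frisch et al. [6, Section 8] show that decomposing a chain into pairs loses pruning. The loss can make search exponentially longer.

**Theorem 15.** *For every $k\ge1$ there is an unsatisfiable chain of three vectors of length $2k+1$ on which backtracking search with GAC on every pair visits at least $2^k$ nodes, for any variable and value ordering. `MsetChain` fails on it at the root.*

**Proof:** Fix both outer vectors to consist of $k$ twos, a single one and $k$ zeros. Give each middle variable the domain $\{0,2\}$. The first link says that the middle vector has at most $k$ zeros, and the second says that it has at most $k$ twos. There is no solution, so `MsetChain` fails by Theorem 9. While fewer than $k$ middle variables are assigned, every pair is GAC. The search tree therefore contains a complete binary tree of depth $k$. QED.

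### 7.2 Generic Methods

The method of [11] calls the propagator of the side constraint once for each position of the ordered vector. Adapted to occurrence vectors, it would need a $gcc$ computation for each of the $d$ values. Theorems 4, 6 and 7 avoid this factor.

One could also give the values exponential weights, as in the arithmetic encoding of [6, Section 7.1], and use a $gcc$ with costs [13]. This requires numbers of order $d\log n$ bits. It also treats the two bounds separately, which removes no value in the example of Section 4.1.

## 8 Limits of the Results

Matching cannot be avoided for general domains.

**Theorem 16.** *Deciding whether a bipartite graph has a perfect matching reduces in linear time to the satisfiability of a chain of three disjoint vectors without cardinality constraints.*

**Proof:** We may assume that each side is $\{1,\dots,n\}$ and that no vertex is isolated. Let $D(X_i)$ be the set of neighbours of the left vertex $i$. The solutions of
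$$\langle1,\dots,n\rangle\le_m\vec X\le_m\langle1,\dots,n\rangle$$
are the perfect matchings. QED.

Unless P = NP, neither disjointness nor acyclicity can be dropped. The second part below is essentially the known hardness of equating several multisets of variables (see Elbassioni et al. [4]). We include a proof for completeness.

**Theorem 17.** *Without cardinality constraints, satisfiability is NP-complete for a chain whose vectors may share variables. It is also NP-complete for a cycle $\vec X\le_m\vec Y\le_m\vec Z\le_m\vec X$ of disjoint vectors.*

**Proof:** Both problems are in NP. For the first, we reduce from positive one-in-three satisfiability [7]. If clause $j\ge1$ has the 0/1 variables $A,B,C$, form the block
$$\langle j+1,1,0,0\rangle\le_m\langle j+1,A,B,C\rangle\le_m\langle j+1,1,0,0\rangle .$$
It holds iff exactly one of $A,B,C$ is 1. Concatenate the blocks in order of $j$. The links between blocks hold automatically, because the largest entries increase.

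For the second, we reduce from three-dimensional matching [7]. Number the triples. Each of the three ground sets gives a vector with one variable per element, whose domain is the set of triples containing that element. The domains within a vector are disjoint. The cycle therefore holds iff all three vectors take the same set of $n$ triples, and such a set is a perfect three-dimensional matching. QED.

## 9 Conclusions

The multiset ordering constraint was introduced in [5, 6] with GAC algorithms for two vectors. We have shown that GAC can be enforced in almost linear time on a chain of any number of disjoint vectors, even with a fixed-bound cardinality constraint on each vector. Without cardinality constraints, BC on a chain with interval domains takes time $O(mn\log n)$, and GAC on a single pair can be maintained at logarithmic cost per changed bound.

Our results are theoretical, and we have not implemented the algorithms. The almost linear bound rests on Fact 1, so the $O(ne)$ version is the natural one to try in a solver. It remains open whether BC on a whole chain can be maintained in sublinear time per change.
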